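# ANCHORED FORWARD-BACKWARD SPLITTING FOR ACCRETIVE OPERATORS: THE EXACT ORDER OF ADMISSIBLE INERTIA IN $L^p$, $p\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an inertial Halpern-type forward-backward method for $0\in Ax+Bx$, where $B$ is $m$-accretive, $I-\bar\mu A$ is nonexpansive and a solution exists. The product of the step size and the relaxation parameter stays in a compact subinterval of $(0,\bar\mu)$, and no under-relaxation is required. In $L^p$, $2\le p<\infty$, we prove strong convergence for arbitrary inertial parameters between $0$ and $c\sqrt{\log p/p}$, where $c>0$ is independent of $p$. This order is optimal: every constant inertial parameter in $[20\sqrt{\log p/p},1)$ fails for some Lipschitz, strongly accretive operator. We also obtain a positive range of constant inertia in uniformly convex, uniformly smooth spaces whose Bregman distance satisfies a reflection inequality. These include $L^p$ for $1<p<\infty$.

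**Key Words and Phrases:** Accretive operator, forward-backward splitting, constant inertia, Halpern iteration, Bregman distance.

**2020 Mathematics Subject Classification:** 47H06, 47H09, 47J25.

## 1. Introduction

Let $E$ be a real Banach space, $B:E\to2^E$ an $m$-accretive operator and $A:E\to E$ a mapping such that $I-\bar\mu A$ is nonexpansive for some $\bar\mu>0$. We consider the problem of finding $x\in E$ with
$$0\in Ax+Bx, \tag{1.1}$$
and the following iteration, started from $x_0,x_1\in E$:
$$\begin{cases}u_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=(1-\alpha_n)u_n+\alpha_na_n,\\ x_{n+1}=(1-\gamma_n)y_n+\gamma_nJ^B_{\mu_n}(I-\mu_nA)y_n.\end{cases}\tag{1.2}$$
With $a_n=f(v_n)$ and $\gamma_n=\beta_n\lambda_n$, this is the method of Abass, Izuchukwu, Mewomo and Dong [1]. Their main result [1, Theorem 3.2] gives strong convergence in uniformly convex, uniformly smooth spaces. Its hypotheses include
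$$\sum_n\theta_n\|x_n-x_{n-1}\|<\infty,\qquad \theta_n/\alpha_n\to0,\qquad\limsup_n\gamma_n<1. \tag{1.3}$$

In Hilbert space the inertia need not vanish. Alvarez and Attouch [3] proved weak convergence of the inertial proximal method for constant $\theta<1/3$, and Lorenz and Pock [12] treated forward-backward splitting. Izuchukwu, Reich, Shehu and Taiwo [10] obtained strong convergence of an anchored splitting with constant inertia. For accretive operators in Banach spaces, the closest published results known to us are [1] and that of Cholamjiak and Shehu [6]. There the inertial displacement is required to be summable or $o(\alpha_n)$, so that it acts as an error term.

**Remark 1.1.** The first condition in (1.3) concerns the unknown trajectory. The second excludes every constant $\theta>0$, and the third excludes the unrelaxed method $\gamma_n\equiv1$. One may ask whether all three can be removed together, and how much inertia a given space then tolerates.

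Our answer has two parts. In both, $\gamma_n\mu_n/\bar\mu$ stays in an interval $[\eta,1-\eta]$.

First, Theorem 3.4 replaces (1.3) by a fixed upper bound on $\theta_n$, without monotonicity or slow variation of any parameter. It does so in uniformly convex, uniformly smooth spaces with the property (R) defined below. This class contains the spaces satisfying the quadratic norm inequalities used in the proof in [1], and all $L^p$, $1<p<\infty$. For $p\ge2$ the bound is $c_\eta\sqrt{\log p/p}$.

Second, Theorem 3.5 shows that convergence can fail when $20\sqrt{\log p/p}\le\theta<1$. Hence the admissible inertia in $\ell_p$ and $L^p[0,1]$, $p\ge2$, has exact order $\sqrt{\log p/p}$.

Several tools come from earlier work. Inequality (3.1) is of the type used by Kobayashi [11] and by Contreras and Peypouquet [8]. The random walk in Lemma 3.2 adapts an idea of [5, 7] to variable forward-backward steps. Lemma 3.3 uses the weights of Attouch and Cabot [4] and a selection of indices in the spirit of Maingé [13]. Cycles were used to disprove convergence of momentum methods in, for example, [9]. Our extension formula is a variant of McShane's [14].

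## 2. Preliminaries

Let $E$ be smooth and fix $q>1$. Put $\varphi(x)=\|x\|^q/q$, and let $j_q=\nabla\varphi$ be the duality mapping. The *Bregman distance* is
$$D(x,y)=\varphi(x)-\varphi(y)-\langle x-y,j_qy\rangle\ge0 .$$
It is convex in its first argument.

An operator $B$ is *accretive* if $\langle b-b',j_q(x-x')\rangle\ge0$ whenever $b\in Bx$ and $b'\in Bx'$. It is *strongly accretive* if this pairing is at least a fixed positive multiple of $\|x-x'\|^q$. An accretive operator is *$m$-accretive* if $I+\mu B$ is onto for all $\mu>0$. Its resolvent $J^B_\mu=(I+\mu B)^{-1}$ is then nonexpansive. Everywhere defined Lipschitz accretive operators are $m$-accretive.

Write $K_\mu=J^B_\mu(I-\mu A)$ and $\Theta=(A+B)^{-1}(0)$. For $0<\mu\le\bar\mu$, the mapping $K_\mu$ is nonexpansive and its fixed point set is $\Theta$.

**Lemma 2.1.** *Let $E$ be uniformly convex and uniformly smooth.*

(i) *There is a function $\varrho$ with $\varrho(0)=0$ and $\varrho(t)=o(t)$ as $t\downarrow0$ such that $D(x+th,x)\le\varrho(t)(\|x\|^q+\|h\|^q)$ for all $x,h\in E$ and $t\ge0$.*

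(ii) *If $D(x_k,y_k)\to0$ and one of the two sequences is bounded, then both are bounded and $x_k-y_k\to0$.*

*Proof.* Part (i) follows from homogeneity and the uniform continuity of $j_q$ on bounded sets. In (ii), boundedness follows from
$$D(x,y)\ge\tfrac1q\|x\|^q+(1-\tfrac1q)\|y\|^q-\|x\|\|y\|^{q-1}. \tag{2.1}$$
Moreover, $D(x,y)\ge\varphi(x)+\varphi(y)-2\varphi(\frac{x+y}2)$, and $\varphi$ is uniformly convex on bounded sets [16]. ∎

**Lemma 2.2.** *Let $E$ be uniformly smooth, let $S:E\to E$ be nonexpansive with fixed point set $\Theta\neq\emptyset$, and let $a\in E$.*

(i) (Reich [15]) *As $t\downarrow0$, the points $z_t=ta+(1-t)Sz_t$ converge to $x^*=P_\Theta a$, where $P_\Theta$ is the sunny nonexpansive retraction onto $\Theta$.*

(ii) *If $\{x_k\}$ is bounded and $x_k-Sx_k\to0$, then $\limsup_k\langle a-x^*,j_q(x_k-x^*)\rangle\le0$.*

Part (ii) is a standard consequence of (i). Since $I-S$ is accretive and $z_t-Sz_t=\frac t{1-t}(a-z_t)$, we have $\limsup_k\langle a-z_t,j_q(x_k-z_t)\rangle\le0$. Now let $t\downarrow0$ and use the uniform continuity of $j_q$ on bounded sets.

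**Definition 2.3.** The space $E$ has *property* (R) *with constant* $\omega\in(0,1]$ if, for some $q>1$,
$$D(x+\omega h,x)\le D(x-h,x)\qquad\text{for all }x,h\in E .$$

**Remark 2.4.** (i) The proof in [1] uses quadratic bounds which, for $q=2$, amount to
$$k\|h\|^2\le2D(x+h,x)\le c\|h\|^2 .$$
These give (R) with $\omega=\sqrt{k/c}$. If $A$ is $\rho$-inverse strongly accretive, the upper bound alone gives
$$\|(I-\mu A)x-(I-\mu A)y\|^2\le\|x-y\|^2-\mu(2\rho-c\mu)\|Ax-Ay\|^2 .$$
So one may take $\bar\mu=2\rho/c$. In $L^p$, $p\ge2$, the upper bound holds with $c=p-1$ [16].

(ii) In a closed subspace of $L^p$, $1<p<\infty$, take $q=p$. Then $D$ is the integral of the scalar Bregman distance $D_0$ of $|\cdot|^p/p$. The ratio $D_0(1+h,1)/D_0(1-h,1)$ is continuous in $(p,h)$ for $h\ne0$. It tends to $1$ as $h\to0$ and as $|h|\to\infty$, locally uniformly in $p$. Its supremum $\kappa_p\ge1$ is therefore locally bounded in $p$. Homogeneity gives $D(x+h,x)\le\kappa_pD(x-h,x)$, and convexity gives (R) with $\omega=1/\kappa_p$.

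**Lemma 2.5.** *Let $E$ be a closed subspace of $L^p$, with $q=p\ge2$. For $z_0,\dots,z_k,x,h\in E$ and $t,\sigma\in(0,1]$,*
$$\|z_k-z_0\|^p\le2^ppk\sum_{i=1}^kD(z_{i-1},z_i), \tag{2.2}$$
$$D(x+th,x)\le4te^{2pt\sigma}D(x-h,x)+p(2/\sigma)^p\|h\|^p. \tag{2.3}$$

*Proof.* It suffices to treat scalars. Put $m(u)=|u|^{p/2}\operatorname{sgn}u$. For $u,v\ge0$, the weighted arithmetic-geometric mean inequality gives $(1-\frac2p)v^p+\frac2p(uv)^{p/2}\ge uv^{p-1}$. This is the refined Young inequality $D_0(u,v)\ge(m(u)-m(v))^2/p$ (cf. [2]). For $u,v$ of opposite signs, $D_0(u,v)\ge(|u|^p+|v|^p)/p$. In all cases,
$$(m(u)-m(v))^2\le2pD_0(u,v).$$
Since $|u-v|^p\le2^{p-2}(m(u)-m(v))^2$, the Cauchy–Schwarz inequality yields (2.2).

For (2.3) we use
$$D_0(x+h,x)=(p-1)h^2\int_0^1(1-s)|x+sh|^{p-2}ds .$$
If $|h|\ge\sigma|x|$, this gives $D_0(x+th,x)\le p(2/\sigma)^p|h|^p$. Otherwise we may assume $x=1$ and $|h|<\sigma$. Then
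$$D_0(1+th,1)\le\tfrac{p-1}2t^2h^2e^{pt\sigma}.$$
For $0\le s\le1/(2+2p\sigma)$ we have $1-s\ge\frac12$ and $|1-sh|^{p-2}\ge1-ps\sigma\ge\frac12$. Hence
$$D_0(1-h,1)\ge\frac{(p-1)h^2}{8(1+p\sigma)} .$$
Finally, $t(1+p\sigma)\le1+pt\sigma\le e^{pt\sigma}$. ∎

## 3. Main results

We impose the following conditions on (1.2).

**(A1)** $E$ is uniformly convex and uniformly smooth, $B$ is $m$-accretive, $I-\bar\mu A$ is nonexpansive, and $\Theta\ne\emptyset$.

**(A2)** $\theta_n\ge0$, $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $a_n\to a$.

**(A3)** $\gamma_n\in(0,1]$, $\mu_n\in(0,\bar\mu]$, and $\eta\le\gamma_n\mu_n/\bar\mu\le1-\eta$ for all large $n$, where $\eta\in(0,\frac12]$.

These conditions are in force in Lemmas 3.1–3.3. There, and in the proof of Theorem 3.4, we make three normalizations. We rescale $A$, $B$ and $\mu_n$ so that $\bar\mu=1$. We translate so that $P_\Theta a=0$. We discard finitely many terms so that (A3) holds for all $n$. In particular, $\gamma_n,\mu_n\ge\eta$.

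Put
$$\Delta_n=x_n-x_{n-1},\qquad\vartheta_n=(1-\alpha_n)\theta_n,\qquad w_n=K_{\mu_n}y_n,$$
$$e_n=y_n-x_n=\vartheta_n\Delta_n+\alpha_n(a_n-x_n),$$
$$\varphi_n=\varphi(x_n),\qquad G_n=D(x_{n-1},x_n),\qquad R_n=D(x_n+4\vartheta_n\Delta_n,x_n).$$
We call a nonnegative sequence $\{\xi_n\}$ *negligible* if $\xi_n/(1+\varphi_n)=o(\alpha_n)$.

**Lemma 3.1.** (i) *Let $\mu,\mu'\in(0,1]$, $w=K_\mu y$, $w'=K_{\mu'}y'$, $\nu=1/\mu-1$ and $\nu'=1/\mu'-1$. Then*
$$(1+\nu+\nu')\|w-w'\|\le\|y-y'\|+\nu\|y-w'\|+\nu'\|w-y'\|. \tag{3.1}$$
*In particular, $\|y-K_{\mu'}y\|\le3\|y-K_\mu y\|$ if $\mu'\le\mu$.*

(ii) *There is a negligible sequence $\{\xi_n\}$ such that*
$$\begin{aligned}\varphi_{n+1}-\varphi_n\le{}&\vartheta_n(\varphi_n-\varphi_{n-1})+\vartheta_nG_n+\tfrac14R_n-\tfrac\eta2G_{n+1}\\&+\alpha_n\big(\langle a_n,j_qx_n\rangle-q\varphi_n\big)+\xi_n.\end{aligned}\tag{3.2}$$

*Proof.* (i) The mapping $T=I-A$ is nonexpansive, and $\nu(y-w)+Ty-w\in Bw$. By accretivity,
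$$\big\langle\nu(y-w)-\nu'(y'-w')+Ty-Ty'-(w-w'),\,j_q(w-w')\big\rangle\ge0. \tag{3.3}$$
Substituting $y-w=(y-w')-(w-w')$ and $w'-y'=(w-y')-(w-w')$ gives (3.1). For $y'=y$ we get $(1+\nu')\|w-w'\|\le(\nu+\nu')\|y-w\|$. The last assertion follows because $\nu\le\nu'$.

(ii) Drop the index $n$ and write $x^+=x_{n+1}$. From (3.3) with $y'=w'=0$,
$$\nu\langle y-w,j_qw\rangle\ge\|w\|^{q-1}(\|w\|-\|y\|)\ge\varphi(w)-\varphi(y).$$
This rearranges to $\varphi(w)+(1-\mu)D(y,w)\le\varphi(y)$. Since $x^+$ lies between $y$ and $w$, monotonicity of $j_q$ gives
$$D(y,w)-D(y,x^+)=D(x^+,w)+\langle y-x^+,j_qx^+-j_qw\rangle\ge0 .$$
Also,
$$\varphi(x^+)=(1-\gamma)[\varphi(y)-D(y,x^+)]+\gamma[\varphi(w)-D(w,x^+)].$$
These three relations imply
$$\varphi(x^+)\le\varphi(y)-(1-\gamma\mu)D(y,x^+)\le\varphi(y)-\eta D(y,x^+). \tag{3.4}$$

The functions $D(\cdot,x^+)$ and $D(\cdot,x)$ differ by an affine function. So they have the same second difference at the points $x$, $y=x+e$, $x+2e$. Since $D(x+2e,x^+)\ge0$,
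$$D(x,x^+)\le2D(y,x^+)+D(x+2e,x)-2D(y,x).$$
Insert this in (3.4). Using $\varphi(y)=\varphi(x)+\langle e,j_qx\rangle+D(y,x)$ and $D(y,x)\le\frac12D(x+2e,x)$, we obtain
$$\varphi_{n+1}\le\varphi_n+\langle e_n,j_qx_n\rangle-\tfrac\eta2G_{n+1}+\tfrac12D(x_n+2e_n,x_n).$$
Now $\langle\Delta_n,j_qx_n\rangle=\varphi_n-\varphi_{n-1}+G_n$, and by convexity
$$\tfrac12D(x_n+2e_n,x_n)\le\tfrac14R_n+\tfrac14D\big(x_n+4\alpha_n(a_n-x_n),x_n\big).$$
The last term is negligible by Lemma 2.1(i). ∎

The next lemma compares one step with the diameter of the recent trajectory. It is essential that its constant does not depend on the space.

**Lemma 3.2.** *There is $C\ge1$, depending only on $\eta$, such that for all integers $N\ge1$ and $n>N^2$,*
$$\|\Delta_{n+1}\|\le\frac CN\operatorname{diam}\{x_{n-N^2},\dots,x_{n+1}\}+CN\max_{n-N^2\le m\le n}\|e_m\|. \tag{3.5}$$

*Proof.* Denote the diameter by $d$ and the maximum by $\varepsilon$. Put $h_i=\gamma_i\mu_i$ and $\nu_i=1/\mu_i-1$.

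Introduce symbols $X_i$ and $W_i$, representing $x_i$ and $w_i$, and order them by $X_i<W_i<X_{i+1}$. We run a Markov chain on pairs of symbols, starting from $(X_{n+1},X_n)$. A pair of distinct symbols moves as follows.

* **(M1)** If the pair contains an $X$-symbol, let $X_{i+1}$ be the largest one. Replace it by $W_i$ with probability $\gamma_i$, and by $X_i$ otherwise.
* **(M2)** The pair $(W_i,W_j)$ moves to $(X_i,X_j)$, $(X_i,W_j)$ or $(W_i,X_j)$ with probabilities $1/Z$, $\nu_i/Z$, $\nu_j/Z$, where $Z=1+\nu_i+\nu_j$.

The *length* of a pair is the distance between the points it represents. By (1.2) and (3.1),
$$\text{present length}\le\mathbb E(\text{next length})+2\varepsilon \tag{3.6}$$
during the first $N^2$ moves.

Define functions $\tau$ and $\chi$ on symbols, up to additive constants, by
$$\tau(X_{i+1})=\tau(X_i)+h_i,\qquad\tau(W_i)=\tau(X_i)+\mu_i,$$
$$\chi(X_{i+1})=\chi(X_i)+h_i(1-h_i),\qquad\chi(W_i)=\chi(X_i)+\mu_i(1-\mu_i).$$
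Let $b=2/\eta$. Put $Q=0$ for a pair of equal symbols, and otherwise
$$Q=b+\tau(\text{larger symbol})-\tau(\text{smaller symbol})\ge b-1>0 .$$
Initially $Q<b+1$. Stop the chain at the first time $\varsigma$ at which $Q=0$, or $Q\ge(b+1)N$, or $N^2$ moves have been made. Let $M=(b+1)N+1$ and $g(s)=s(2M-s)$. The function $g$ increases on $[0,M]$.

Consider one move before stopping. Let $Q'$ be the next value of $Q$, and let $\beta$ be the expected decrease of the sum of $\chi$ over the pair. We claim that
$$\mathbb EQ'\le Q,\qquad\mathbb Eg(Q')\le g(Q)-\eta\beta. \tag{3.7}$$

Suppose first that the pair is not of the form $\{X_{i+1},W_i\}$. Then the order of its entries cannot be reversed. Hence $Q'\le Q+\zeta$, where $\zeta$ is the increment of the difference of their $\tau$-values. We have $|\zeta|\le1$.

Under (M1), $\zeta$ equals, up to a fixed sign, $\mu_i-h_i$ with probability $\gamma_i$ and $-h_i$ otherwise. So
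$$\mathbb E\zeta=0,\qquad\mathbb E\zeta^2=\gamma_i(1-\gamma_i)\mu_i^2=\beta .$$
Under (M2) with $i>j$, its values are $\mu_j-\mu_i$, $-\mu_i$ and $\mu_j$. So $\mathbb E\zeta=0$ and
$$\mathbb E\zeta^2\ge\frac{\mu_i(1-\mu_i)+\mu_j(1-\mu_j)}Z\ge\eta\,\frac{(1-\mu_i)+(1-\mu_j)}Z=\eta\beta .$$
Since $\mathbb Eg(Q+\zeta)=g(Q)-\mathbb E\zeta^2$, (3.7) holds in both cases.

For the pair $\{X_{i+1},W_i\}$ we have $Q=b+h_i-\mu_i$. Here $Q'=0$ with probability $\gamma_i$, and $Q'=b+\mu_i$ otherwise. Since $\gamma_ib\ge2$, we get $\mathbb EQ'\le Q$. The variance of $Q'$ is at least $\gamma_i(1-\gamma_i)\mu_i^2=\beta$. This proves (3.7).

Let $U$ be the total decrease of the sum of $\chi$ up to time $\varsigma$. Up to that time $0\le Q\le M$, so (3.7) and optional stopping give
$$\mathbb P\big(Q_\varsigma\ge(b+1)N\big)\le1/N,\qquad\eta\,\mathbb EU\le4(b+1)^2N .$$
An entry that travels from $X_m$ to $X_i$ or $W_i$ moves at most $2(m-i)$ times. Its $\chi$-value decreases by at least $\eta(m-i)/2-1/4$. Thus $\varsigma\le(4U+2)/\eta$, and $\mathbb E\varsigma\le C_1N$ with $C_1$ depending only on $\eta$. By Markov's inequality, $\mathbb P(\varsigma=N^2)\le C_1/N$. Therefore
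$$\mathbb P(Q_\varsigma\ne0)\le(1+C_1)/N .$$

Finally, $\|w_i-x_i\|\le(d+\varepsilon)/\eta$ for $n-N^2\le i\le n$. So every visited pair has length at most $d+2(d+\varepsilon)/\eta$. Summing (3.6) up to time $\varsigma$ gives
$$\|\Delta_{n+1}\|\le\frac{1+C_1}N\Big(d+\frac{2(d+\varepsilon)}\eta\Big)+2C_1N\varepsilon,$$
which implies (3.5). ∎

**Lemma 3.3.** *Suppose that $\theta_n\le1/3$ for large $n$. Suppose also that there are an integer $r\ge0$, numbers $\pi_0,\dots,\pi_r\ge0$ with sum at most $1/2$, numbers $H_n\ge\frac\eta4G_n$ and a negligible sequence $\{\xi_n\}$ such that, for large $n$,*
$$\vartheta_nG_n+\tfrac14R_n-\tfrac\eta2G_{n+1}\le-H_{n+1}+\sum_{k=0}^r(\pi_kH_{n-k}+\xi_{n-k}). \tag{3.8}$$
*Then $x_n\to0$.*

*Proof.* All indices below are large. We absorb the negligible term of (3.2) into $\xi_n$. Put $t_n=\sum_{i\ge n}\prod_{k=n}^i\vartheta_k$, so that $0\le t_n\le\frac12$ and $t_n=\vartheta_n(1+t_{n+1})$. For $\Phi_n=\varphi_n+t_n(\varphi_n-\varphi_{n-1})$ we have
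$$\Phi_{n+1}-\Phi_n=(1+t_{n+1})\big[\varphi_{n+1}-\varphi_n-\vartheta_n(\varphi_n-\varphi_{n-1})\big]$$
and
$$\varphi_n=\frac{\Phi_n+t_n\varphi_{n-1}}{1+t_n}. \tag{3.9}$$

Let $\delta=\frac1{8(r+1)}$ and $\Pi_k=\sum_{i=k}^r(\frac32\pi_i+\delta)$, so that $\Pi_0\le\frac78$. Define
$$V_n=\Phi_n+\sum_{k=0}^r\Pi_kH_{n-k}+\frac32\sum_{k=1}^r(r+1-k)\xi_{n-k}\ \ge\ \Phi_n .$$
Then (3.2) and (3.8) give
$$\begin{aligned}V_{n+1}-V_n\le{}&-\delta\sum_{m=n-r}^{n+1}H_m+\tfrac32(r+1)\xi_n\\&+(1+t_{n+1})\alpha_n\big(\langle a_n,j_qx_n\rangle-q\varphi_n\big).\end{aligned}$$

Fix $\varepsilon>0$ and let $\mathcal N=\{n:V_{n+1}>V_n-\varepsilon\alpha_n\}$. If $\mathcal N$ were finite, then $V_n\to-\infty$, and hence $\Phi_n\to-\infty$. By (3.9), eventually $\varphi_n\le\varphi_{n-1}-1$, which is impossible. So $\mathcal N$ is infinite. For $n\in\mathcal N$,
$$0\le\frac\delta{\alpha_n}\sum_{m=n-r}^{n+1}H_m\le\varepsilon+(1+t_{n+1})\big(\langle a_n,j_qx_n\rangle-q\varphi_n\big)+o(1)(1+\varphi_n). \tag{3.10}$$

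In this paragraph all limits are taken along $\mathcal N$. Since $\langle a_n,j_qx_n\rangle\le\|a_n\|\|x_n\|^{q-1}$, (3.10) shows that $\{x_n\}_{n\in\mathcal N}$ is bounded. It then shows that $\sum_{m=n-r}^{n+1}H_m\to0$. Repeated use of Lemma 2.1(ii) gives $x_{n+k}-x_n\to0$ for $-r-1\le k\le1$. Consequently
$$V_{n+1}-\varphi_n\to0,\qquad e_n\to0,\qquad y_n-w_n=(y_n-x_{n+1})/\gamma_n\to0 .$$
By Lemma 3.1(i), $y_n-K_\eta y_n\to0$, and so $x_n-K_\eta x_n\to0$. Lemma 2.2 gives $\limsup\langle a_n,j_qx_n\rangle\le0$. Returning to (3.10), we find $\limsup\varphi_n\le\varepsilon$, and hence $\limsup V_{n+1}\le\varepsilon$.

For $n\notin\mathcal N$ we have $V_{n+1}\le V_n$. Therefore $\limsup V_n\le\varepsilon$ along the whole sequence. Since $\varepsilon$ is arbitrary, $\limsup\Phi_n\le0$. By (3.9), $\varphi_n\le\max\{\Phi_n,0\}+\frac13\varphi_{n-1}$, so $\varphi_n\to0$. ∎

**Theorem 3.4.** *For each $\eta\in(0,\frac12]$ there is $c_\eta>0$, depending only on $\eta$, with the following property. Assume* (A1)–(A3) *and one of these conditions:*

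(a) *$E$ is isometric to a closed subspace of $L^p$, $2\le p<\infty$, and for large $n$*
$$\theta_n\le c_\eta\sqrt{\frac{\log p}p}\,;$$

(b) *$E$ has property* (R) *with constant $\omega$, and $\theta_n\le\eta\omega/8$ for large $n$;*

(c) *$\theta_n=O(\alpha_n)$.*

*Then, for all $x_0,x_1\in E$, the sequence generated by (1.2) converges strongly to $P_\Theta a$.*

*Proof.* In each case we verify (3.8).

(b) Take $q$ as in (R). By convexity and (R), $R_n\le(4\vartheta_n/\omega)G_n$. So $\vartheta_nG_n+\frac14R_n\le\frac\eta4G_n$. Thus (3.8) holds with $H_n=\frac\eta2G_n$, $r=0$ and $\pi_0=\frac12$.

(c) Take $q=2$. By (2.1), $\|\Delta_n\|\le2\|x_n\|+\sqrt{2G_n}$. Lemma 2.1(i) then gives $R_n\le o(\alpha_n)(\varphi_n+G_n)$. So (3.8) holds with the same $H_n$, $r$ and $\pi_0$.

(a) Take $q=p$, let $C$ be the constant of Lemma 3.2, and put
$$\theta=\frac1{120C}\sqrt{\frac{\log p}p},\qquad\sigma=400C^2\theta,\qquad N=\Big\lfloor\frac1{8C\theta}\Big\rfloor,$$
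$$r=N^2,\qquad\delta_p=p^2(r+1)2^{-p}.$$
Then $N\ge1/(16C\theta)$ and $r\le225p/\log p$. Hence there is $p_0\ge2$, depending only on $\eta$, such that for $p\ge p_0$
$$\sigma\le1,\qquad5\theta p^{1/4}\le\eta/16,\qquad(r+1)\delta_p\le\eta/16. \tag{3.11}$$

Assume first that $p\ge p_0$ and that $\theta_n\le\theta$ for large $n$. Define
$$Y_n=p(2/\sigma)^p\|\Delta_n\|^p,\qquad H_n=\tfrac\eta4G_n+Y_n .$$
Since $8p\theta\sigma=\frac29\log p$, (2.3) gives $R_n\le16\theta p^{1/4}G_n+Y_n$. By (3.11),
$$\vartheta_nG_n+\tfrac14R_n\le\tfrac14H_n. \tag{3.12}$$

Next, Lemma 3.2 gives
$$\|\Delta_{n+1}\|\le16C^2\theta\operatorname{diam}\{x_{n-r},\dots,x_{n+1}\}+\tfrac18\max_m\|\Delta_m\|+CN\max_m\alpha_m\|a_m-x_m\|,$$
where $n-r\le m\le n$. Raise this to the power $p$, using $(u+v+w)^p\le3^p(u^p+v^p+w^p)$. Estimate the diameter by (2.2), and multiply by $p(2/\sigma)^p$. Since $192C^2\theta/\sigma<\frac12$, the result is
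$$Y_{n+1}\le\delta_pG_{n+1}+\sum_{m=n-r}^n\big(\delta_p(G_m+Y_m)+\xi_m\big).$$
Here $\xi_m=p(6CN\alpha_m\|a_m-x_m\|/\sigma)^p$ is negligible. By (3.11),
$$H_{n+1}\le\frac\eta2G_{n+1}+\sum_{m=n-r}^n\Big(\frac{H_m}{4(r+1)}+\xi_m\Big). \tag{3.13}$$
Adding (3.12) and (3.13) gives (3.8).

For $2\le p\le p_0$, Remark 2.4(ii) gives (R) with a constant $\omega_0$ depending only on $p_0$, so (b) applies. Thus $c_\eta=\min\{1/(120C),\eta\omega_0/8\}$ works for all $p\ge2$. ∎

We now show that the order in (a) cannot be improved, even for the proximal point method with a strongly accretive operator.

**Theorem 3.5.** *Let $2\le p<\infty$ and $20\sqrt{\log p/p}\le\theta<1$. There are a finite set $\mathcal I$, a Lipschitz, strongly accretive operator $B$ on $\ell_p(\mathcal I)$ and a number $\delta\in(0,1)$ with the following property.*

*Take $A=0$, $\mu_n=1$ and $\theta_n=\theta$. Let $\alpha_n\in(0,1)$ tend to $0$, let $\{a_n\}$ be bounded, and let $\gamma_n\in[1-\delta,1]$. Then, for some $x_0,x_1$, the sequence (1.2) satisfies $\liminf_n\|x_{n+1}-x_n\|>0$.*

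*Proof.* **Step 1: functions on a cycle.** Choose an odd integer $M$ with $8/\theta\le M\le10/\theta$, and put $\epsilon=\theta/(8M)$. On $\mathbb Z_M$ define
$$d(i)=i(M-i)/M\qquad(0\le i\le M).$$
Concavity and symmetry show that $d(i-j)$ is a metric. Its nonzero values lie in $[\frac12,\frac M4]$.

Fix $1\le k\le(M-1)/2$. For $g:\mathbb Z_M\to\mathbb R$ write $\nabla g(i)=g(i)-g(i-1)$ and
$$\Lambda_k(g)=\nabla g(0)-\nabla g(k)+\theta\big(\nabla g(k-1)-\nabla g(-1)\big).$$
Let $s=d(k+1)-d(k)\ge0$ and $g_k(i)=\min\{d(i),\,d(i+1)-s\}$. This function is $1$-Lipschitz for the metric. It equals $d(i)$ for $0\le i\le k$, while $g_k(-1)=-s$ and $g_k(-2)=d(1)-s$. Therefore
$$\nabla g_k(0)=s,\quad\nabla g_k(k)=s+\tfrac2M,\quad\nabla g_k(k-1)\ge0,\quad\nabla g_k(-1)=-d(1),$$
and $\Lambda_k(g_k)\ge-\frac2M+\theta(1-\frac1M)\ge\frac\theta2$.

Define $t_k$ by $t_k(0)=0$, with $\nabla t_k=1-k/M$ on $\{1,\dots,k\}$ and $\nabla t_k=-k/M$ elsewhere. Then $t_k(k)=d(k)$ and $\Lambda_k(t_k)\ge-1$.

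Suppose $i-j\equiv l$ with $1\le l<M$. Then $t_k(i)-t_k(j)$ is the number of points of the arc $\{j+1,\dots,j+l\}$ lying in $\{1,\dots,k\}$, minus $lk/M$. This is at most

* $d(l)(M-k)/(M-l)$ if $l<k$;
* $d(l)k/l$ if $l>k$;
* $d(l)-1$ if $l=k$ and $j\ne0$.

Each of these bounds is at most $(1-1/M)d(l)$. Hence the $1$-Lipschitz function $f_k=(1-\frac\theta4)g_k+\frac\theta4t_k$ satisfies
$$\Lambda_k(f_k)\ge\theta/8,\qquad f_k(i)-f_k(j)\le(1-2\epsilon)d(i-j)\quad\text{for }(i,j)\ne(k,0). \tag{3.14}$$

**Step 2: the periodic orbit.** Let $\mathcal I=\{1,\dots,\frac{M-1}2\}\times\mathbb Z_M$ and $\kappa=\theta/(2M)$. For $i\in\mathbb Z_M$ define vectors in $\mathbb R^{\mathcal I}$ by
$$z_i(k,m)=f_k(i-m),\qquad b_i=(1+\theta)z_{i-1}-\theta z_{i-2}-z_i,\qquad\tilde b_i=b_i-\kappa z_i .$$
We have $\|z_i-z_j\|_\infty=d(i-j)$, $\|b_i\|_\infty\le2$ and $\kappa d(i-j)\le\theta/8$. In particular, $\|\tilde b_i-\tilde b_j\|_\infty\le5$.

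If $\iota=(k,m)$ and $(i-m,j-m)=(k,0)$, then $b_i(\iota)-b_j(\iota)=\Lambda_k(f_k)$. So (3.14) shows that, for every $\iota\in\mathcal I$ and $i\ne j$,
$$\tilde b_i(\iota)\ge\tilde b_j(\iota)\quad\text{or}\quad z_i(\iota)-z_j(\iota)\le(1-2\epsilon)\|z_i-z_j\|_\infty. \tag{3.15}$$

**Step 3: the operator.** The function $\psi_\iota(w)=(1-\epsilon)\|w\|_\infty-w(\iota)$ is sublinear and $2$-Lipschitz for $\|\cdot\|_\infty$. Put $L=20/\epsilon$ and
$$(B_0x)(\iota)=\max_{j\in\mathbb Z_M}\Big\{\tilde b_j(\iota)-L\big(\psi_\iota(x-z_j)-\epsilon/8\big)_+\Big\},\qquad B=\kappa I+B_0 .$$

Suppose $\|x-z_i\|_\infty\le\epsilon/16$. The term with $j=i$ then equals $\tilde b_i(\iota)$, and no other term is larger. This is clear under the first alternative of (3.15). Under the second, $\psi_\iota(z_i-z_j)\ge\epsilon/2$, so the subtracted quantity is at least $L\epsilon/4=5$. Hence
$$Bx=b_i+\kappa(x-z_i)\qquad\text{if }\|x-z_i\|_\infty\le\epsilon/16. \tag{3.16}$$

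The map $B_0$ is $2L$-Lipschitz for $\|\cdot\|_\infty$. Let $w=x-x'$. If $\psi_\iota(w)\le0$, sublinearity gives $(B_0x)(\iota)\ge(B_0x')(\iota)$. Applying this also with $x$ and $x'$ exchanged, we get
$$(B_0x-B_0x')(\iota)\,w(\iota)\ge0\qquad\text{whenever }|w(\iota)|\ge(1-\epsilon)\|w\|_\infty .$$
Estimating the remaining coordinates by the Lipschitz bound yields
$$\langle Bx-Bx',j_pw\rangle\ge\big(\kappa-2L|\mathcal I|(1-\epsilon)^{p-1}\big)\|w\|_p^p .$$
The hypothesis on $\theta$ forces $p>3$. Since $\epsilon\ge\theta^2/80$, it gives $\epsilon(p-1)\ge3\log p$. It also gives
$$4L|\mathcal I|/\kappa\le640M^4/\theta^2\le6.4\cdot10^6\,\theta^{-6}\le p^3 .$$
Thus $\langle Bx-Bx',j_pw\rangle\ge\frac\kappa2\|w\|_p^p$, and $B$ is strongly accretive.

**Step 4: persistence of the orbit.** By (3.16),
$$J_1^B(z_i+b_i+u)=z_i+\frac u{1+\kappa}\qquad\text{if }\|u\|_\infty\le\epsilon/16. \tag{3.17}$$
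Below, the constants in $O(\cdot)$ depend only on the construction, and $\delta$ is chosen small in terms of them. Take $n_0$ with $\alpha_n(1+\|a_n\|_\infty)\le\delta$ for $n\ge n_0$. Start from $x_{n_0-1}=z_{n_0-1}$ and $x_{n_0}=z_{n_0}$, and put $\zeta_n=x_n-z_n$.

As long as $\|\zeta_{n-1}\|_\infty,\|\zeta_n\|_\infty\le\epsilon/100$, we have
$$y_n=z_{n+1}+b_{n+1}+(1+\theta)\zeta_n-\theta\zeta_{n-1}+O(\delta).$$
So (3.17) applies, and since $1-\gamma_n\le\delta$,
$$\zeta_{n+1}=\frac{(1+\theta)\zeta_n-\theta\zeta_{n-1}}{1+\kappa}+O(\delta).$$
The polynomial $(1+\kappa)\lambda^2-(1+\theta)\lambda+\theta$ is positive at $\pm1$, and $0<\theta<1+\kappa$. Its roots therefore lie in the open unit disc. Variation of constants gives $\zeta_{n+1}=O(\delta)$, uniformly in $n$. For small $\delta$, induction yields $\|\zeta_n\|_\infty\le\epsilon/100$ for all $n\ge n_0$. Hence $\|x_{n+1}-x_n\|_p\ge\frac12-\epsilon/50$.

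It remains to extend the sequence back to $x_0$. Given $x_n$ and $x_{n+1}$, put $w=J^B_{1-\gamma_n}x_{n+1}$ (with $J^B_0=I$) and $y_n=w+Bw$. Then the last line of (1.2) holds. The first two lines can be solved for $x_{n-1}$ because $(1-\alpha_n)\theta\ne0$. ∎

Let $\theta^*(E,\eta)$ be the supremum of the numbers $\theta\in[0,1)$ such that (1.2) converges strongly for all data in $E$ satisfying (A1)–(A3) and $\theta_n\le\theta$.

**Corollary 3.6.** *Let $E=\ell_p$ or $E=L^p[0,1]$, with $2\le p<\infty$, and let $0<\eta\le\frac12$. Then*
$$c_\eta\sqrt{\frac{\log p}p}\le\theta^*(E,\eta)\le20\sqrt{\frac{\log p}p}.$$

*Proof.* The lower bound is Theorem 3.4(a). The upper bound is trivial if it is at least $1$. Otherwise use Theorem 3.5 with $\gamma_n=1$, $a_n=0$, $\alpha_n=1/(n+1)$ and $\bar\mu=2$. On $\ell_p=\ell_p(\mathcal I)\oplus_p\ell_p$ take the operator $B\oplus I$. On $L^p[0,1]$, which is isometric to $L^p([0,1];\ell_p(\mathcal I))$, apply $B$ pointwise and start from constant functions. ∎

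Taking $A=I-S$, $B=0$ and $\mu_n=\bar\mu=1$ gives the corresponding extension of [1, Theorem 3.3].

**Corollary 3.7.** *Let $E$ be uniformly convex and uniformly smooth, and let $S:E\to E$ be nonexpansive with fixed point set $\Theta\ne\emptyset$. Replace $J^B_{\mu_n}(I-\mu_nA)$ by $S$ in (1.2). Assume* (A2), *$\gamma_n\in[\eta,1-\eta]$, and one of* (a)–(c). *Then $x_n\to P_\Theta a$.*

**Remark 3.8.** By Remark 2.4(i), case (c) contains [1, Theorem 3.2], without its summability condition. It is included for that reason; the main contributions are (a), (b) and Theorem 3.5.

The constants are not optimized. The upper bound in Corollary 3.6 is informative only for large $p$, and we claim no improvement of the known Hilbert space ranges. For $1<p<2$ we obtain a positive range of constant inertia, but not its exact order. We do not know whether every uniformly convex, uniformly smooth space has such a range.

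## 4. Applications

### 4.1. Variational inequality problem

Let $\Omega\subset E$ be a nonempty closed convex set admitting a sunny nonexpansive retraction $P_\Omega$. Consider the problem of finding $x\in\Omega$ with
$$\langle Ax,j_q(y-x)\rangle\ge0\qquad\text{for all }y\in\Omega. \tag{4.1}$$
Put $Bx=\{b:\langle b,j_q(y-x)\rangle\le0\text{ for all }y\in\Omega\}$ for $x\in\Omega$, and $Bx=\emptyset$ otherwise. This operator is accretive. The variational characterization of sunny nonexpansive retractions says that $x-P_\Omega x\in B(P_\Omega x)$. Since the values of $B$ are cones, $B$ is $m$-accretive and $J^B_\mu=P_\Omega$ for all $\mu>0$. The solution set of (4.1) is $\Theta=(A+B)^{-1}(0)$, so Theorem 3.4 gives the following.

**Theorem 4.1.** *Let $E=L^p$, $2\le p<\infty$, and let $\Omega$ be as above. Suppose that $I-\bar\mu A$ is nonexpansive and that (4.1) has a solution. Assume* (A2), *$\eta\le\mu_n/\bar\mu\le1-\eta$ and $\theta_n\le c_\eta\sqrt{\log p/p}$. With $y_n$ as in (1.2), the iteration*
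$$x_{n+1}=P_\Omega(y_n-\mu_nAy_n)$$
*converges strongly to the solution $P_\Theta a$ of (4.1).*

### 4.2. Obstacle problem

Let $S$ be a linear operator of norm at most one on $L^p$, $2\le p<\infty$, and let $\psi,g\in L^p$. Suppose that the equation
$$x=\max\{\psi,Sx+g\}$$
has a solution. Take $\Omega=\{x:x\ge\psi\}$, $P_\Omega x=\max\{\psi,x\}$, $Ax=x-Sx-g$ and $\bar\mu=1$. The solutions are then the fixed points of $K_1$. By Theorem 4.1 with $\mu_n=\frac12$, the iteration
$$x_{n+1}=\max\{\psi,\tfrac12(y_n+Sy_n+g)\}$$
converges strongly to a solution whenever (A2) holds and $\theta_n\le c_{1/2}\sqrt{\log p/p}$.
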